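\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\FML}{\mathsf{FML}}
\newcommand{\FMLU}{\mathsf{FML}^{\mathsf U}}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\LL}{\mathscr L}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\thy}{\operatorname{th}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\dia}{\mathrel{\blacklozenge}}
\newcommand{\bx}{\blacksquare}
\newcommand{\ob}{\overline\omega}

\begin{document}
\title{Exact Criteria for Lindstr\"om Maximality of Fitting's Modal Logic
over Weak-Pullback-Preserving Functors}
\author{Claude}
\date{Autonomous unpublished manuscript}
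\titlerunning{Exact Criteria for Lindstr\"om Maximality}
\institute{}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for Lindstr\"om theorems in
coalgebraic modal logic over a finite Heyting algebra with exact truth tests,
including the two-valued case. The functor is assumed to preserve finite sets
and weak pullbacks, the modalities are separating, and logics are compared by
$1$-expressive power. If the logic is countably compact, it is maximal among
its countably compact, bisimulation-invariant extensions closed under
relativization (stopping a model outside a predicate) if and only if the
functor preserves countable intersections. When this condition fails, we
construct a least-fixed-point operator which adds expressive power and retains
all three properties. If the logic is compact and the functor preserves all
intersections, then compactness and invariance alone give maximality if and
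only if certain canonical successor structures on Cantor space are unique.
This yields a Lindstr\"om theorem for Heyting-valued accessibility, with box
and diamond, that needs neither relativization nor the Tarski Union Property.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Fitting~\cite{fitting1,fitting2} interpreted modal formulas in a finite
Heyting algebra $\mathcal L$, over frames whose accessibility relation is
either crisp or $\mathcal L$-valued. Maruyama~\cite{maruyama} studied a
version with an exact truth test $T_\ell$ for each value $\ell$. The tests make
the algebra semi-primal, and Kurz, Poiger and Teheux~\cite{kpt} have developed
coalgebraic logic over such algebras. In that setting a set functor $F$
specifies what a state has in place of a set of successors.

Modal Lindstr\"om theorems begin with de Rijke~\cite{derijke}, who assumed a
finite-depth property. Van Benthem~\cite{vanbenthem} derived that property from
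compactness, bisimulation invariance and relativization; see also~\cite{btv}.
Otto and Piro~\cite{ottopiro} used the Tarski Union Property to treat the
global modality and the guarded fragment. The same property underlies the
many-valued theorems of Badia and Olkhovikov~\cite{badia} for finite MTL-chains
and of Das~\cite{das} for Maruyama's logic over crisp frames. Das asks whether
the union property can be replaced, whether accessibility may be
$\mathcal L$-valued, and whether maximality has a coalgebraic formulation.

The closest earlier work on the last question is two-valued. Kurz and
Venema~\cite{kurzvenema} proved three coalgebraic Lindstr\"om theorems, each
with a hypothesis concerning behaviour at finite depth or at depth $\omega$.
They left open a coalgebraic version of van Benthem's theorem, and
Enqvist~\cite{enqvist} obtained one by introducing a notion of submodel. These
results give sufficient conditions for maximality. Our aim is to find out
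exactly which functors have a Lindstr\"om theorem. We work with functors that
preserve finite sets and weak pullbacks, and with separating sets of
modalities.

The first main theorem concerns extensions that are countably compact,
invariant under bisimulation, and closed under relativization. Here to
relativize is to stop the model at the states where a variable fails. Provided
the base logic is countably compact, \emph{it is maximal among these extensions
if and only if $F$ preserves countable intersections}. Sufficiency follows by
van Benthem's argument, and we claim no novelty for its method. The main work
is the converse. From $F$ we extract a modality $\blacklozenge$ which sees just
the part of a successor structure that can be pushed to infinity. We prove that
reachability along $\blacklozenge$ preserves countable compactness, and that it
is not modally definable once a single countable intersection fails. Compact
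fixed-point logics were known for particular weak semantics, notably from the
work of Lismont and Mongin on common belief~\cite{lismont}. The theorem shows
that, within our class, one such logic witnesses every failure of maximality.

The second main theorem concerns the abstract extensions of~\cite{das}, with no
relativization and no union property. Suppose that the base logic is compact
and that $F$ preserves all intersections. Then \emph{the logic is maximal among
its compact invariant extensions if and only if every trace on Cantor space has
exactly one persistent realization}. A trace lists the finite images of a
prospective successor structure. A realization is persistent if no further
propositional information can exclude it. To our knowledge both criteria are
new already for two truth values.

Three different behaviours result. For crisp and for $\mathcal L$-valued
accessibility, compactness and invariance suffice. For monotone neighbourhoods
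inside an accessibility relation they do not, but maximality is restored by
relativization. For filter frames maximality fails even with relativization.

Section~\ref{sec:base} sets up the base logic, and Section~\ref{sec:abstract}
treats abstract extensions and finite depth. The fixed-point operator is
constructed in Section~\ref{sec:compact}. Persistent realizations are studied
in Section~\ref{sec:persistent}. Section~\ref{sec:lindstrom} contains the two
theorems and their applications, and Section~\ref{sec:conclusion} lists the
remaining questions.

\section{Fitting's modal logic over coalgebras}
\label{sec:base}
Fix a finite Heyting algebra $\mathcal L=(L,\wedge,\vee,\to,0,1)$ with
$0\ne1$, and put $2=\{0,1\}$. The test $T_\ell:L\to2$ takes the value $1$ at
$\ell$ only. Fix also a functor $F:\mathbf{Set}\to\mathbf{Set}$ with
$F1\neq\varnothing$, and write $f_*s$ for $(Ff)(s)$. Except in
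Proposition~\ref{prop:neighbourhood}, we assume that $F$ \emph{preserves finite
sets and weak pullbacks}. The latter means that, whenever $f:X\to Z$,
$g:Y\to Z$ and $f_*s=g_*t$, some $r\in F(X\times_ZY)$ projects to both $s$ and
$t$. We call $r$ an \emph{amalgam} of $s$ and $t$ over $Z$.

A set $A\subseteq X$ \emph{supports} $s\in FX$ if $s$ lies in the image of
$FA\to FX$. It is \emph{positive} for $s$ if $X\setminus A$ does not support
$s$. The following facts are standard; cf.~\cite{gumm}.

\begin{lem}
\label{lem:support}
Let $s\in FX$ and $f,g:X\to Y$.
\begin{enumerate}[(i)]
\item A set $B$ supports $f_*s$ if and only if $f^{-1}B$ supports $s$. The same
holds for positivity.
\item The supports of $s$ form a filter, possibly improper. Hence the
intersection of a positive set with a support is positive.
\item If $f$ and $g$ agree on a support of $s$, then $f_*s=g_*s$.
\item If $f$ is injective, so is $Ff$.
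\end{enumerate}
\end{lem}
\begin{proof}
Functoriality gives (iii), upward closure in (ii), and the implication from
right to left in (i). For the remaining claims, take amalgams along $f$ and the
inclusion of $B$, along the inclusions of two supports, and along $f$ and $f$,
respectively.
\end{proof}

Thus $F$ \emph{preserves (countable) intersections} precisely when the supports
of every element are closed under (countable) intersections.

A $k$-ary \emph{modality} is a map $\lambda:F(L^k)\to L$. We fix a set
$\Lambda$ of modalities which is \emph{separating}: for finite $I$ and distinct
$s,s'\in FI$, there are $\lambda\in\Lambda$ and $f:I\to L^k$ with values in
$2^k$ such that $\lambda(f_*s)\ne\lambda(f_*s')$. The set of all modalities is
countable, and it is separating by Lemma~\ref{lem:support}(iv). For a set
$\tau$ of variables, $\FML(\tau)$ is given by
\[
\varphi::=p\mid0\mid1\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
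\varphi\to\varphi\mid T_\ell\varphi\mid\lambda(\varphi_1,\dots,\varphi_k).
\]
A \emph{$\tau$-model} is a triple $M=(W,\xi,V)$ with $W\ne\varnothing$,
$\xi:W\to FW$ and $V:\tau\to L^W$. Connectives and tests act pointwise, and
\[
\val{\lambda(\bar\varphi)}_M(x)
=\lambda\bigl((\val{\bar\varphi}_M)_*\,\xi(x)\bigr),
\qquad\text{where }\val{\bar\varphi}_M:W\to L^k.
\]
We write $M,x\models\varphi$, or $x\in\|\varphi\|$, if $\varphi$ has value $1$
at $x$.

A \emph{morphism} $f:M\to M'$ preserves the values of variables and satisfies
$\xi'(f(x))=f_*\xi(x)$. A bisimulation is a span of morphisms. So a formula is
strongly invariant under bisimulation, briefly \emph{invariant}, if morphisms
preserve its value. By induction, all formulas of $\FML$ are invariant. A
nonempty $S\subseteq W$ is \emph{stable} if it supports $\xi(x)$ for all
$x\in S$. It then carries a unique model whose inclusion into $M$ is a
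morphism.

\begin{example}
\label{ex:functors}
\begin{enumerate}[(a)]
\item Let $\mathsf P_{\mathcal L}X=L^X$, with
$(f_*s)(y)=\bigvee_{f(x)=y}s(x)$. Its models have an $\mathcal L$-valued
relation $R(x,y)=\xi(x)(y)$. We use Fitting's modalities
\[
\val{\Box\varphi}(x)=\bigwedge_y\bigl(R(x,y)\to\val\varphi(y)\bigr),\quad
\val{\Diamond\varphi}(x)=\bigvee_y\bigl(R(x,y)\wedge\val\varphi(y)\bigr),
\]
of which $\Diamond$ is separating. By distributivity,
$(x,y)\mapsto s(x)\wedge t(y)$ is an amalgam. Restricting weights to $2$ gives
the powerset functor $\mathsf P$. There $\Box$ alone is separating, and we
recover the logic of~\cite{das}. Both functors preserve intersections.

\item Let $\mathsf{Fil}\,X$ be the set of filters on $X$, the improper one
included, with $f_*s=\{B:f^{-1}B\in s\}$. Let $\mathsf{Fil}_\sigma X$ consist
of the countably complete filters. Both functors agree with $\mathsf P$ on
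finite sets, so $\Box$ is a separating modality for them. The preimages of the
members of $s$ and $t$ generate an amalgam, because $A\cap f^{-1}(gB)\in s$ for
$A\in s$ and $B\in t$. The supports of a filter are its members. Hence
$\mathsf{Fil}_\sigma$ preserves countable intersections and $\mathsf{Fil}$ does
not.

\item Let $\mathsf MX$ consist of the pairs $(S,\mathcal N)$, where
$S\subseteq X$ and $\mathcal N$ is an upward closed family of subsets of $S$.
Put
\[
f_*(S,\mathcal N)=(fS,\{B\subseteq fS:S\cap f^{-1}B\in\mathcal N\}).
\]
This is the monotone neighbourhood functor with an explicit support;
cf.~\cite{esv}. If $(S,\mathcal N)$ and $(S',\mathcal N')$ have the same image
over $Z$, then $S\times_ZS'$, with the family generated by the preimages of
members of $\mathcal N$ and $\mathcal N'$, is an amalgam. Indeed,
$S\cap f^{-1}(gB)\in\mathcal N$ for $B\in\mathcal N'$, and symmetrically. The
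supports of $(S,\mathcal N)$ are the supersets of $S$, so $\mathsf M$ preserves
intersections.
\end{enumerate}
\end{example}

\subsection{Boolean tests and a derived universal modality}
We use the tests $D\varphi=T_1\varphi$ and $N\varphi=T_0T_1\varphi$
of~\cite{das}. A \emph{definable map} into a finite set $I$ is a family of
formulas $(\theta_i)_{i\in I}$ exactly one of which holds at each pointed
model. It induces a map $\theta:W\to I$ in every model. Because of the tests,
$\val{\bar\varphi}$ is a definable map into $L^k$. Definable maps are closed
under pairing and under composition with maps between finite sets.

\begin{lem}
\label{lem:nabla}
For every definable map $\theta$ into $I$ and every $s\in FI$ there is a
$2$-valued formula $\nabla_s\theta$ which holds at $x$ if and only if
$\theta_*\xi(x)=s$.
\end{lem}
\begin{proof}
For each $s'\ne s$ choose $\lambda$ and $f$ separating $s$ from $s'$, and put
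$\psi_j=\bigvee\{D\theta_i:f_j(i)=1\}$. The formula
$T_{\lambda(f_*s)}\lambda(\bar\psi)$ has value $1$ when $\theta_*\xi(x)=s$ and
value $0$ when $\theta_*\xi(x)=s'$. Take the conjunction over all $s'\neq s$.
\end{proof}

Let $\bx\varphi$ be the disjunction of the formulas $\nabla_sD\varphi$ for
those $s\in F2$ that are supported by $\{1\}$. By Lemma~\ref{lem:support}(i),
\[
M,x\models\bx\varphi\iff\|\varphi\|\text{ supports }\xi(x).
\]
For finite $\tau$, define finite sets $Z_0=L^\tau$ and
$Z_{n+1}=L^\tau\times FZ_n$. Let $\tp_0(x)$ be the valuation at $x$, and let
$\tp_{n+1}(x)=(\tp_0(x),(\tp_n)_*\xi(x))$. By Lemma~\ref{lem:nabla}, each
$\tp_n$ is a definable map. By induction, $\tp_{n+1}$ determines $\tp_n$, and
$\tp_n$ determines the value of every formula of modal depth at most $n$.

\subsection{Traces}
Stone spaces are taken to be nonempty. A \emph{colouring} of a Stone space $X$
is a continuous map $c:X\to I$ into a finite discrete set. A \emph{trace} $a$
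on $X$ assigns to each colouring an element $a(c)\in FI$, in such a way that
$a(hc)=h_*a(c)$ for maps $h$ between finite sets. Each $s\in FX$ has the trace
$c\mapsto c_*s$, and we say that $s$ \emph{realizes} it. For continuous
$f:X\to Y$, put $(f_*a)(c)=a(cf)$.

\begin{lem}
\label{lem:trace}
\begin{enumerate}[(i)]
\item Let $F$ preserve intersections, and let $j:X\to Y$ be a continuous
injection of Stone spaces. Every realization of $j_*a$ has the form $j_*s$ for
a realization $s$ of $a$.
\item Let $b_i$ be traces on Stone spaces $X\times Y_i$, all projecting to the
same trace $a$ on $X$. Some trace on $X\times\prod_iY_i$ projects to $a$ and to
every $b_i$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $t$ realize $j_*a$. For clopen $A\supseteq jX$, the element
$(\chi_A)_*t=a(\chi_Aj)$ is supported by $\{1\}$, so $A$ supports $t$. Hence
$jX$ supports $t$, and $t=j_*s$ for some $s$. Every colouring of $X$ extends to
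$Y$, so $s$ realizes $a$.

(ii) We may assume the family nonempty. The traces $b$ on $X\times\prod_iY_i$
form a closed subset of a product of finite sets. It therefore suffices to
satisfy finitely many of the closed conditions $b(c\pi_i)=b_i(c)$. These
involve finitely many indices, and their colourings factor through finite
quotients $X'\times Y_i'$ with a common $X'$. Amalgamate the images of these
$b_i$ in $F(X'\times Y'_i)$ over $X'$. Push the result along any section of the
quotient map from $X\times\prod_iY_i$, and take its trace.
\end{proof}

\section{Abstract extensions and finite depth}
\label{sec:abstract}
We take over the definition of~\cite{das}, with the models above in place of
Kripke models.

\begin{defn}
An \emph{abstract extension} $\LL$ consists of sets
$\LL(\tau)\supseteq\FML(\tau)$, increasing with $\tau$, and of a value in $L$
for each $\varphi\in\LL(\tau)$ at each pointed $\tau$-model. Each formula of
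$\LL(\tau)$ belongs to $\LL(\tau_0)$ for a finite $\tau_0\subseteq\tau$. Values
are unchanged by isomorphisms and by passing to reducts. Each $\LL(\tau)$ is
closed under the connectives, tests and modalities of $\FML$, with their given
semantics.
\end{defn}

We call $\LL$ \emph{invariant} if all its formulas are. It is
\emph{(countably) compact} if every finitely satisfiable (countable) set of
formulas is satisfiable. Two formulas are \emph{$1$-equivalent} if they hold at
the same pointed models. We write $\LL\equiv_1\FML$ if each formula of each
$\LL(\tau)$ is $1$-equivalent to one of $\FML(\tau)$; otherwise $\LL$ is
\emph{proper}. Lemma~\ref{lem:nabla} applies to every abstract extension.

For a general functor one cannot delete states, but one can stop at them. For
$e\in F1$ and $x\in W$, let $e_x\in FW$ be the image of $e$ under the map with
value $x$. Let $M^{p,e}$ result from $M$ by replacing $\xi(x)$ with $e_x$ for
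every $x\notin\|p\|$. For Kripke models and $e=\varnothing$, this removes the
edges that leave states where $p$ fails.

\begin{defn}
An extension $\LL$ \emph{relativizes} if there is $e\in F1$ such that, for all
$\varphi\in\LL(\tau)$ and $p\in\tau$, some $\varphi^p\in\LL(\tau)$ satisfies
\[
M,x\models\varphi^p\iff M^{p,e},x\models\varphi.
\]
It is \emph{regular} if this holds for every $e\in F1$ and $\LL$ is also closed
under substitution of formulas for variables.
\end{defn}

\begin{prop}[Finite depth]
\label{prop:depth}
Let $F$ preserve countable intersections. If $\LL$ is countably compact and
invariant and relativizes, then $\LL\equiv_1\FML$.
\end{prop}
\begin{proof}
We follow the argument of~\cite{vanbenthem}. Let $\varphi\in\LL(\tau)$ with
$\tau$ finite, and add a variable $p\notin\tau$. In a model $M$, let
$S=\bigcap_n\|\bx^np\|$. For $x\in S$, each $\|\bx^np\|$ supports $\xi(x)$, and
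hence so does $S$. So $S$, if nonempty, is stable in $M$ and in $M^{p,e}$, with
the same induced model. By invariance, $\varphi$ and $\varphi^p$ hold at the
same states of $S$. Thus
\[
\{\bx^np:n<\omega\}\cup
\{(D\varphi\wedge N\varphi^p)\vee(N\varphi\wedge D\varphi^p)\}
\]
is unsatisfiable. By countable compactness there is $m$ such that $D\varphi$
and $D\varphi^p$ agree wherever $\bx^np$ holds for all $n<m$.

Given a $\tau$-model $M$, form a model $K$ on $W\times\{0,\dots,m\}$. The state
$(x,i)$ has the $\tau$-valuation of $x$, and its structure is the image of
$\xi(x)$ under $y\mapsto(y,\max(i-1,0))$. Let $p$ have value $0$ on level $0$
and value $1$ elsewhere. The projection to $M$ is a morphism of $\tau$-models,
and $(x,m)$ satisfies $\bx^np$ for $n<m$.

Make $Z=Z_0\sqcup\dots\sqcup Z_m$ a $\tau$-model. A state $(v,s)\in Z_{i+1}$
has valuation $v$ and structure $s$, viewed in $FZ$. A state $v\in Z_0$ has
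valuation $v$ and structure $e_v$. Then $(x,i)\mapsto\tp_i(x)$ is a morphism of
$\tau$-models from $K^{p,e}$ to $Z$. Therefore
\[
M,x\models\varphi\iff K^{p,e},(x,m)\models\varphi\iff
Z,\tp_m(x)\models\varphi.
\]
Since $Z$ does not depend on $M$ and $\tp_m$ is definable in $\FML(\tau)$, the
claim follows.
\end{proof}

We next prepare the compactness proofs. Fix $\LL$ and $\tau$. The
\emph{profile} $\pr(x)\in L^{\LL(\tau)}$ of a state records the values of all
formulas there. The \emph{profile space} $X$ is the closure of the set of all
profiles. It is a Stone space.

\begin{lem}[Truth lemma]
\label{lem:truth}
There are traces $a^u$ on $X$, for $u\in X$, with the following properties.
\begin{enumerate}[(i)]
\item For each colouring $c$, the map $u\mapsto a^u(c)$ is continuous.
\item In every model, $\pr_*\xi(x)$ realizes $a^{\pr(x)}$.
\item Call $\kappa:W\to X$ a \emph{labelling} of a model if, for all $w$ and
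$p$, we have $V(p)(w)=\kappa(w)(p)$ and $\kappa_*\xi(w)$ realizes
$a^{\kappa(w)}$. Call $\varphi$ \emph{correct} if
$\val\varphi(w)=\kappa(w)(\varphi)$ for all $w$. Under a labelling, the correct
formulas include the variables and are closed under the connectives, tests and
modalities.
\end{enumerate}
\end{lem}
\begin{proof}
A colouring $c:X\to I$ depends on finitely many coordinates, so
$\theta=c\circ\pr$ is a definable map. Every profile gives value $1$ to exactly
one of the formulas $\nabla_s\theta$. By density, so does every $u\in X$; let
$a^u(c)$ be the corresponding $s$. This gives (i) and (ii). The identities
$a^u(hc)=h_*a^u(c)$ hold for profiles, and hence on $X$. For the same reason,
each $u$ commutes with connectives and tests and satisfies
$u(\lambda(\bar\varphi))=\lambda(a^u(\ev_{\bar\varphi}))$, where
$\ev_{\bar\varphi}:X\to L^k$ is evaluation. If $\bar\varphi$ is correct, then
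$\val{\bar\varphi}=\ev_{\bar\varphi}\circ\kappa$, and (iii) follows.
\end{proof}

As $X$ is compact, a finitely satisfiable subset of $\LL(\tau)$ receives value
$1$ from some $u\in X$. To prove compactness in the signature $\tau$, it is
thus enough to find a model with a surjective labelling under which all
formulas are correct. The next proposition is a form of the known link between
compactness and weak preservation of inverse limits;
cf.~\cite{kurzrosicky,schroeder}.

\begin{prop}[Realization]
\label{prop:realization}
\begin{enumerate}[(i)]
\item If all traces on Stone spaces are realized, then $\FML$ is compact.
\item If $\FML$ is countably compact, all traces on metrizable Stone spaces are
realized.
\item If $\FML$ is compact and $F$ preserves intersections, all traces on Stone
spaces are realized.
\end{enumerate}
\end{prop}
\begin{proof}
For (i), make the profile space a model by letting $\xi(u)$ realize $a^u$ and
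putting $V(p)(u)=u(p)$. The identity is a labelling.

For (ii) and (iii), let $a$ be a trace on $X$, and embed $X$ in a cube by
$j:X\to2^J$, with $J=\omega$ in case (ii). Regard $J$ as a signature. For
finite $J_0\subseteq J$ consider the formula
$\nabla_{a(\pi_{J_0}j)}(Dp)_{p\in J_0}$. Finitely many of these, with variables
in a finite set $J_1$, hold in the model on $2^{J_1}$ with the coordinate
valuation and the constant structure $a(\pi_{J_1}j)$. So all of them hold at
some state $x$. The image $s$ of $\xi(x)$ under $(Dp)_{p\in J}$ realizes
$j_*a$. In case (iii), apply Lemma~\ref{lem:trace}(i). In case (ii), push $s$
along a continuous left inverse of $j$, which exists because nonempty closed
subsets of $2^\omega$ are retracts.
\end{proof}

\section{Compact proper extensions}
\label{sec:compact}
Reachability usually destroys compactness, since a target may be reachable
although it lies beyond every finite distance. A failure of countable
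intersections can make this situation satisfiable. However, the failure may
affect only part of a successor structure. For $\mathsf P\times\mathsf{Fil}$,
say, reachability along the first component is still not compact. We must
therefore isolate the right part using the functor alone.

Let $\ob=\omega\cup\{\infty\}$, and let $\varepsilon:\ob\to2$ be the
characteristic function of $\omega$. A \emph{tail} is a set
$\{m\in\ob:m\ge n\}$ with $n<\omega$.

\begin{defn}
An element of $F\ob$ \emph{escapes} if every tail supports it. A
\emph{marking} of $s\in FX$ is an element $r\in F(X\times2)$ such that
$(\pi_1)_*r=s$ and $(\pi_2)_*r=\varepsilon_*t$ for some escaping $t$. It
\emph{meets} $A\subseteq X$ if $A\times\{1\}$ is positive for $r$. We write
$s\dia A$ if some marking of $s$ meets $A$. A marking is \emph{full} if it
meets every $A$ with $s\dia A$.
\end{defn}

\begin{lem}
\label{lem:marking}
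Let $s\in FX$ and $f:X\to Y$.
\begin{enumerate}[(i)]
\item The condition $s\dia A$ is monotone in $A$ and implies that $A$ is
positive for $s$.
\item We have $f_*s\dia B$ if and only if $s\dia f^{-1}B$. The map
$(f\times\mathrm{id})_*$ sends full markings of $s$ to full markings of $f_*s$.
\item Let $h:X\to\ob$ be such that $h_*s$ escapes. If $A\subseteq h^{-1}\omega$
is positive for $s$, then $s\dia A$.
\item If $X$ is finite, then $s$ has a full marking.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Monotonicity is clear. If $X\setminus A$ supports $s$, then
$(X\setminus A)\times2$ supports every marking of $s$, so none meets $A$.

(ii) The map $(f\times\mathrm{id})_*$ sends markings of $s$ to markings of
$f_*s$. It is onto, since $X\times2$ is the pullback of $f$ and
$\pi_1:Y\times2\to Y$. By Lemma~\ref{lem:support}(i), a marking meets
$f^{-1}B$ if and only if its image meets $B$.

(iii) The image of $s$ under $x\mapsto(x,\varepsilon h(x))$ is a marking that
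meets $A$.

(iv) Choose markings $r_1,\dots,r_k$ such that each $A$ with $s\dia A$ is met
by one of them. The pullback of $\pi_2:X\times2\to2$ and $\varepsilon$ is
$X\times\ob$. So $r_i$ and a suitable escaping element have an amalgam in
$F(X\times\ob)$. Amalgamate these over $X$ to obtain $r\in F(X\times\ob^k)$,
taking $r=s$ if $k=0$. Put $m(x,\bar n)=\min_in_i$, with
$\min\varnothing=\infty$. The preimage of a tail under $m$ is a finite
intersection of supports of $r$. Hence $m_*r$ escapes, and
$\langle\pi_1,\varepsilon m\rangle_*r$ is a marking of $s$. If $r_i$ meets $A$,
then $\{(x,\bar n):x\in A,\ n_i<\infty\}$ is positive for $r$. This set lies in
the preimage of $A\times\{1\}$, so the new marking meets $A$.
\end{proof}

Let $\FMLU$ extend $\FML$ by a binary connective $\U$. The formula
$\psi\U\varphi$ has value $1$ on the least fixed point of the monotone operator
\[
\Phi(Y)=\|\varphi\|\cup\{x\in\|\psi\|:\xi(x)\dia Y\},
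\tag{1}
\]
and value $0$ elsewhere.

\begin{lem}
\label{lem:regular}
The logic $\FMLU$ is a regular invariant abstract extension. It is proper if
$F$ does not preserve countable intersections.
\end{lem}
\begin{proof}
Invariance is proved by induction. By Lemma~\ref{lem:marking}(ii), inverse
images under a morphism commute with $\Phi$. They also commute with unions, and
hence with the transfinite approximants of the least fixed point. Substitution
is syntactic.

Fix $e$ and $p$. We show by induction that the value of each formula in
$M^{p,e}$ is given by a definable map in $M$. Only two cases need comment. If
$\theta$ gives the values of $\bar\varphi$ in $M^{p,e}$, then the value of
$\lambda(\bar\varphi)$ at $x$ is $\lambda(\theta_*\xi(x))$ for $x\in\|p\|$ and
$\lambda(e_{\theta(x)})$ otherwise. This is definable by
Lemma~\ref{lem:nabla}. Next, $e_x\dia Y$ implies $x\in Y$, by
Lemma~\ref{lem:marking}(i). So the operator for $\psi\U\varphi$ in $M^{p,e}$
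and the operator for $(Dp\wedge\psi^p)\U\varphi^p$ in $M$ have the same
pre-fixed points, and thus the same least fixed point.

Now let $A_0\supseteq A_1\supseteq\cdots$ be supports of some $s$ whose
intersection is not a support. Let $h(x)$ be the least $n$ with $x\notin A_n$,
or $\infty$ if there is none. Then $h_*s$ escapes and $h^{-1}\omega$ is
positive for $s$. By Lemma~\ref{lem:marking}(ii) and (iii), the element
$d=(\varepsilon h)_*s\in F2$ satisfies $d\dia\{1\}$.

Define a model on $\ob$ in which $p$ has value $1$ at $0$ and value $0$
elsewhere. Let $\xi(k+1)$ be the image of $d$ under $1\mapsto k$,
$0\mapsto\infty$. Let $\xi(0)=\xi(\infty)$ be its image under the constant map
$\infty$. Since $\xi(k+1)\dia\{k\}$, the formula $1\U p$ holds at every
$k<\omega$. It fails at $\infty$, because $\omega$ is a pre-fixed point. But
induction on $n$ gives $\tp_n(k)=\tp_n(\infty)$ for $k>n$. So $1\U p$ is not
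$1$-equivalent to a formula of $\FML$.
\end{proof}

The next lemma provides a single realization that witnesses all the
$\blacklozenge$-requirements of a trace.

\begin{lem}[Escaping realization]
\label{lem:escaping}
Let $\FML$ be countably compact, and let $a$ be a trace on a metrizable Stone
space $X$. There is $r\in F(X\times\ob)$ such that $(\pi_1)_*r$ realizes $a$,
$(\pi_2)_*r$ escapes, and $A\times\omega$ is positive for $r$ whenever $A$ is
clopen and $a(\chi_A)\dia\{1\}$.
\end{lem}
\begin{proof}
Write $X$ as the inverse limit of a sequence of finite quotients
$q_n:X\to X_n$. By Lemma~\ref{lem:marking}(ii) and (iv), the full markings of
the elements $a(q_n)$ form an inverse sequence of nonempty finite sets.
K\"onig's lemma gives a coherent choice $(r_n)$, which determines a trace on
$X\times2$. Let $r'$ realize it, by Proposition~\ref{prop:realization}(ii).
Then $(\pi_2)_*r'=(\pi_2)_*r_0=\varepsilon_*t$ for an escaping $t$. Let $r$ be
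an amalgam of $r'$ and $t$ over $2$. It has the first two properties.

A clopen $A$ has the form $q_n^{-1}B$. If $a(\chi_A)\dia\{1\}$, then
$a(q_n)\dia B$, so $B\times\{1\}$ is positive for $r_n$. Its preimage
$A\times\omega$ is therefore positive for $r$.
\end{proof}

\begin{prop}[Compact reachability]
\label{prop:reach}
If $\FML$ is countably compact, then so is $\FMLU$.
\end{prop}
\begin{proof}
It suffices to treat a countable signature $\tau$. Enumerate $\FMLU(\tau)$ as
$\varphi_0,\varphi_1,\dots$. Its profile space $X$ is metrizable. By invariance
there is a disjoint union $K$ of models in which every profile occurs. For
$v\in X$ and $n<\omega$, choose a state $g(v,n)$ of $K$ whose profile agrees
with $v$ on $\varphi_0,\dots,\varphi_n$. Put $g(v,\infty)=v$, so that
$g:X\times\ob\to K\sqcup X$.

Extend $K$ to a model $M$ on $K\sqcup X$. For $u\in X$, take $r_u$ from
Lemma~\ref{lem:escaping} applied to $a^u$, and put
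\[
\xi(u)=g_*r_u,\qquad V(p)(u)=u(p).
\]
Let $\kappa$ be the profile map on $K$ and the identity on $X$. A colouring $c$
of $X$ depends on finitely many coordinates. Hence there is $n$ such that
\[
c(\kappa(g(v,m)))=c(v)\qquad\text{for all }v\in X\text{ and }n\le m\le\infty.
\tag{2}
\]
These pairs $(v,m)$ form a support of $r_u$. So
$c_*\kappa_*\xi(u)=(c\pi_1)_*r_u=a^u(c)$, by Lemma~\ref{lem:support}(iii).
Together with Lemma~\ref{lem:truth}(ii) for the states of $K$, this shows that
$\kappa$ is a surjective labelling.

We prove by induction that all formulas are correct. At states of $K$ this
holds by invariance. By Lemma~\ref{lem:truth}, it remains to consider
$\theta=\psi\U\varphi$ with $\psi$ and $\varphi$ correct. Put
$A=\{v\in X:v(\theta)=1\}$ and $B=\kappa^{-1}A$. Every $v\in X$ gives $\theta$
a value in $2$, so we have to show that $\|\theta\|=B$.

The fixed-point equation and Lemma~\ref{lem:marking}(ii) give
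\[
u\in A\iff u(\varphi)=1\ \text{ or }\
\bigl(u(\psi)=1\text{ and }a^u(\chi_A)\dia\{1\}\bigr)
\tag{3}
\]
whenever $u$ is a profile. Both sides define clopen sets, so (3) holds for all
$u\in X$. Since $\kappa$ is a labelling, $\xi(w)\dia B$ is equivalent to
$a^{\kappa(w)}(\chi_A)\dia\{1\}$. Thus $\Phi(B)=B$, and
$\|\theta\|\subseteq B$.

For the converse, we already know that $B\cap K\subseteq\|\theta\|$. Let
$u\in A$. If $u(\varphi)=1$, then $u\in\|\theta\|$. Otherwise (3) shows that
$u(\psi)=1$ and that $A\times\omega$ is positive for $r_u$. Take $n$ as in (2)
for $c=\chi_A$, and put
\[
C=A\times\{m:n\le m<\omega\}.
\]
This is the intersection of $A\times\omega$ with a support, so it is positive
for $r_u$. Lemma~\ref{lem:marking}(iii) gives $r_u\dia C$. By (2), $g$ maps $C$
into $B\cap K\subseteq\|\theta\|$. Hence $\xi(u)\dia\|\theta\|$, by
Lemma~\ref{lem:marking}(i) and (ii). So $u\in\Phi(\|\theta\|)=\|\theta\|$, as
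required.
\end{proof}

For the usual neighbourhood semantics, a simpler argument gives full
compactness. It resembles the ultrabouquets of Shehtman~\cite{shehtman}. The
neighbourhood functor assigns to $X$ all families of subsets of $X$, and the
monotone neighbourhood functor assigns the upward closed ones. Maps act as they
do on filters. These two functors do not preserve weak pullbacks, but neither
Lemma~\ref{lem:nabla} nor the following proof uses that assumption. Invariance
still means preservation of values by morphisms.

\begin{prop}
\label{prop:neighbourhood}
For the filter, monotone neighbourhood and neighbourhood functors, $\FML$ has a
proper extension which is compact, invariant and regular.
\end{prop}
\begin{proof}
Let $\FML^\infty$ also allow countable conjunctions $\bigwedge_nD\varphi_n$
with finitely many variables in all. Let $\LL$ be generated, by connectives and
tests, from the variables and the formulas $\lambda(\bar\varphi)$ with
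$\bar\varphi$ in $\FML^\infty$. It is invariant and closed under substitution.
It contains $\nabla_s\theta$ for every map $\theta$ definable in $\FML^\infty$.

The induction in Lemma~\ref{lem:regular} extends to countable conjunctions, so
it relativizes $\FML^\infty$. At a state in $\|p\|$, the value of
$\lambda(\bar\varphi)$ in $M^{p,e}$ is therefore determined by formulas
$\nabla_s\theta$. At a stopped state it depends, by invariance, only on the
values there of finitely many variables. So $\LL$ is regular.

Given pointed models $(M_i,x_i)$ and an ultrafilter $\mathcal U$ on the index
set, add a state $x$ to their disjoint union. Let its valuation be the
$\mathcal U$-limit of the valuations at the $x_i$, and put
\[
A\in\xi(x)\iff\{i:A\cap W_i\in\xi_i(x_i)\}\in\mathcal U.
\]
For each map $c$ into a finite set, $c_*\xi(x)=c_*\xi(x_i)$ for
$\mathcal U$-almost all $i$. So each formula of $\LL$ has the same value at $x$
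as at almost all $x_i$. Compactness follows as it does from \L o\'s's theorem.

Finally take states $\ob\cup\{x\}$, with $p$ equal to $1$ at $0$ and to $0$
elsewhere. Write $\delta_y$ for the principal ultrafilter at $y$. Put
$\xi(k+1)=\delta_k$ and $\xi(0)=\xi(\infty)=\delta_\infty$, and let $\xi(x)$ be
a nonprincipal ultrafilter. Then $\tp_n(x)=\tp_n(\infty)$ for all $n$. With
$\bigcirc\psi=\nabla_{\delta_1}D\psi$, the $\LL$-formula
$\bigcirc N\bigwedge_nDN{\bigcirc^n}p$ holds at $x$ and fails at $\infty$.
\end{proof}

\section{Persistent realizations}
\label{sec:persistent}
We now drop relativization. In this section \emph{$\FML$ is compact and $F$
preserves intersections}. By Proposition~\ref{prop:realization}, every trace is
realized.

\begin{defn}
Let $a$ be a trace on $2^\omega$. An element $t\in F(2^\omega)$ is a
\emph{persistent realization} of $a$ if, for every continuous map
$f:X\to2^\omega$ from a Stone space and every trace $b$ on $X$ with $f_*b=a$,
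some realization $s$ of $b$ satisfies $f_*s=t$.
\end{defn}

Taking $f$ to be the identity shows that such a $t$ realizes $a$.

\begin{lem}
\label{lem:force}
For each trace $a$ on $2^\omega$ there are a set $J_a$ and a trace $b_a$ on
$2^\omega\times2^{J_a}$, projecting to $a$, such that every realization of
$b_a$ projects to a persistent realization of $a$. In particular, $a$ has a
persistent realization.
\end{lem}
\begin{proof}
For each $t\in F(2^\omega)$ that is not a persistent realization of $a$, choose
witnesses $X,f,b$ and an embedding $j$ of $X$ in a cube $2^J$. By
Lemma~\ref{lem:trace}(i), no realization of the trace $\langle f,j\rangle_*b$
on $2^\omega\times2^J$ projects to $t$. Combine all these traces by
Lemma~\ref{lem:trace}(ii).
\end{proof}

The saturation argument of~\cite{badia,das} introduces variables that mark
witnesses at named states, and repeats this along a chain. We let one set of
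variables serve all states at once, in the manner of Skolem functions. No chain
is then needed.

Fix a finite $\tau$ and enumerate $\FML(\tau)$ as $\psi_0,\psi_1,\dots$. For a
state $x$, put $\thy(x)=(\val{D\psi_i}(x))_{i<\omega}\in2^\omega$. Let
$c_n:2^\omega\to2^n$ be the projection. Then $\thy_n=c_n\circ\thy$ is a
definable map.

\begin{prop}
\label{prop:skolem}
Suppose that each trace on $2^\omega$ has only one persistent realization.
There are $\tau^+\supseteq\tau$ and $\Sigma\subseteq\FML(\tau^+)$ with the
following properties.
\begin{enumerate}[(i)]
\item For every finite $\Sigma_0\subseteq\Sigma$, each pointed $\tau$-model is
bisimilar to the reduct of a pointed model of $\Sigma_0$.
\item If $M,x\models\Sigma$ and $K,y\models\Sigma$ and $\thy(x)=\thy(y)$, then
every $\tau$-formula of an invariant extension has the same value at $x$ and at
$y$.
\end{enumerate}
\end{prop}
\begin{proof}
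Regard the sets $J_a$ of Lemma~\ref{lem:force} as disjoint sets of new
variables. For each trace $a$ on $2^\omega$, each $n<\omega$ and each finite
$J\subseteq J_a$, let $\alpha(a,n,J)$ be
\[
N\nabla_{a(c_n)}\thy_n\ \vee\
\nabla_{b_a(c_n\times\pi_J)}\langle\thy_n,(Dq)_{q\in J}\rangle.
\tag{4}
\]
Let $\Sigma$ consist of all formulas $\bx^k\alpha(a,n,J)$ with $k<\omega$.

(i) Suppose that $\Sigma_0$ mentions only the distinct traces
$a_1,\dots,a_m$, numbers $n\le n^*$, and subsets of finite sets
$J_i\subseteq J_{a_i}$. Let $M$ be a $\tau$-model and $x\in W$. For each $i$ we
lift $\xi(x)$ to $F(W\times2^{J_i})$. If $(\thy_n)_*\xi(x)=a_i(c_n)$ for some
$n\le n^*$, take the largest such $n$, and amalgamate $\xi(x)$ with
$b_{a_i}(c_n\times\pi_{J_i})$ over $2^n$. Otherwise push $\xi(x)$ along
$w\mapsto(w,\bar0)$. Amalgamate these lifts over $W$ to obtain
$r_x\in F(W\times Q)$, where $Q=\prod_i2^{J_i}$.

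Give $(x,z)\in W\times Q$ the structure $r_x$ and the $\tau$-valuation of $x$.
Read the values of the variables in the sets $J_i$ from $z$, and set the other
new variables to $0$. The projection onto $M$ is a morphism of $\tau$-models,
so it preserves $\thy$. Consider a formula $\alpha(a_i,n',J)$ occurring in
$\Sigma_0$. If its first disjunct fails at $(x,z)$, then the number $n$ chosen
for $x$ and $i$ is at least $n'$. Projecting from $2^n\times2^{J_i}$ to
$2^{n'}\times2^J$ gives the second disjunct. So these formulas hold at all
states, and hence so does $\Sigma_0$.

(ii) Since $F$ preserves intersections, the states satisfying $\Sigma$ form a
stable set. By invariance we may assume that $\Sigma$ holds throughout $M$ and
$K$. Let $w$ be a state of either model, and let $a$ be the trace of
$\thy_*\xi(w)$. This trace depends only on $\thy(w)$, because the formulas
$\nabla_s\thy_n$ belong to $\FML(\tau)$. By (4), the image of $\xi(w)$ under
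$\langle\thy,(Dq)_{q\in J_a}\rangle$ realizes $b_a$. Therefore $\thy_*\xi(w)$
is the unique persistent realization of $a$.

Thus $\thy(w)$ determines $\thy_*\xi(w)$, in the same way in both models.
Through the formulas $T_\ell p$ it also determines the $\tau$-valuation at $w$.
Use these data to make $2^\omega$ a $\tau$-model, with arbitrary choices at
points outside the two ranges of $\thy$. Then $\thy$ is a morphism from each of
the two reducts, and it identifies $x$ with $y$.
\end{proof}

\begin{prop}
\label{prop:two}
If some trace on $2^\omega$ has two persistent realizations, then $\FML$ has a
proper compact invariant extension.
\end{prop}
\begin{proof}
Let $t\ne t'$ be persistent realizations of $a$, and fix a variable $p$. In any
model put $h(y)=(\val{D\bx^np}(y))_{n<\omega}\in2^\omega$. In signatures
containing $p$, add a new $2$-valued atomic formula $\vartheta$, with
\[
M,x\models\vartheta\iff h_*\xi(x)=t.
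\]
Closing under the operations of $\FML$ gives an invariant abstract extension
$\LL$.

For compactness we need only consider signatures containing $p$. Let $X$ be the
profile space, and define $f:X\to2^\omega$ by $f(u)=(u(D\bx^np))_{n<\omega}$.
The condition ``$u(\vartheta)=0$, or $u(\vartheta)=1$ and $f_*a^u=a$'' is
closed and holds for profiles. So it holds on $X$. Make $X$ a model with
$V(p')(u)=u(p')$ for each variable $p'$, and with $\xi(u)$ a realization of
$a^u$. When $f_*a^u=a$, use persistence to arrange that
\[
f_*\xi(u)=
\begin{cases}
t,&u(\vartheta)=1,\\
t',&u(\vartheta)=0.
\end{cases}
\]
The identity is a labelling. Hence all formulas of $\FML$ are correct, and
$h=f$ in this model. If $f_*a^u\ne a$, then $f_*\xi(u)\ne t$ and
$u(\vartheta)=0$. So $\vartheta$ is correct too, and by Lemma~\ref{lem:truth}
so is every formula of $\LL$.

It remains to see that $\LL$ is proper. The elements $t,t'$ have the same image
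$e\in F1$. If $\varnothing$ supported $e$, it would support $t$ and $t'$, and
the injectivity of $F\varnothing\to F1$ would give $t=t'$. Hence a set supports
$e_y$ if and only if it contains $y$. Make $2^\omega$ a $\{p\}$-model with
$V(p)(z)=z_0$ and $\xi(z)=e_{(z_1,z_2,\dots)}$. Here $h$ is the identity, and
each $\tp_n$ is a colouring. Add two states with $p=0$ and with structures $t$
and $t'$. As $t$ and $t'$ have the same trace, the new states agree on every
$\tp_n$. But $\vartheta$ holds only at the first.
\end{proof}

\section{Lindstr\"om maximality}
\label{sec:lindstrom}
We can now state the two criteria. Neither condition on $F$ involves the
algebra or the choice of modalities.

\begin{thm}[Maximality with relativization]
\label{thm:first}
Let $F$ preserve finite sets and weak pullbacks, let $\Lambda$ be separating,
and suppose that $\FML$ is countably compact. The following are equivalent.
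\begin{enumerate}[(i)]
\item $F$ preserves countable intersections.
\item $\LL\equiv_1\FML$ for every countably compact invariant extension $\LL$
that relativizes.
\item $\LL\equiv_1\FML$ for every countably compact invariant regular extension
$\LL$.
\item $\FMLU\equiv_1\FML$.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition~\ref{prop:depth} shows that (i) implies (ii), and (iii) is a
special case of (ii). By Lemma~\ref{lem:regular} and
Proposition~\ref{prop:reach}, (iii) applies to $\FMLU$ and gives (iv). The last
part of Lemma~\ref{lem:regular} shows that (iv) implies (i).
\end{proof}

The compactness hypothesis excludes only a vacuous case: if $\FML$ is not
countably compact, then none of its extensions is.

\begin{thm}[Maximality without relativization]
\label{thm:second}
Let $F$ preserve finite sets, weak pullbacks and all intersections, let
$\Lambda$ be separating, and suppose that $\FML$ is compact. The following are
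equivalent.
\begin{enumerate}[(i)]
\item Every trace on $2^\omega$ has exactly one persistent realization.
\item $\LL\equiv_1\FML$ for every compact invariant extension $\LL$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:force} and Proposition~\ref{prop:two}, (ii) implies (i).
Assume (i), let $\LL$ be compact and invariant, and let $\varphi\in\LL(\tau)$
with $\tau$ finite. Let $C^+$ and $C^-$ be the sets of values of $\thy$ at
pointed models of $\varphi$ and of $N\varphi$, respectively. By compactness of
$\LL$, both are closed in $2^\omega$.

Suppose that $z\in C^+\cap C^-$, and put
$\Delta=\{D\psi_i:z_i=1\}\cup\{N\psi_i:z_i=0\}$. By
Proposition~\ref{prop:skolem}(i) and invariance, the sets
\[
\Sigma\cup\Delta\cup\{\varphi\}
\qquad\text{and}\qquad
\Sigma\cup\Delta\cup\{N\varphi\}
\]
are finitely satisfiable. So both have models, contrary to
Proposition~\ref{prop:skolem}(ii). Hence $C^+$ and $C^-$ are disjoint, and a
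clopen set separates them. This set is described by a Boolean combination of
finitely many formulas $D\psi_i$, which is $1$-equivalent to $\varphi$.
\end{proof}

\begin{cor}[Heyting-valued accessibility]
\label{cor:fitting}
Consider Fitting's logic over $\mathcal L$ with exact truth tests, either with
$\Box$ over crisp frames or with $\Box$ and $\Diamond$ over
$\mathcal L$-valued frames. It is compact, and it has no proper compact
invariant extension.
\end{cor}
\begin{proof}
We treat $\mathsf P_{\mathcal L}$; for $\mathsf P$, restrict the weights to
$2$. Let $a$ be a trace on $X$, and put $a[A]=a(\chi_A)(1)$ for clopen $A$. The
map $A\mapsto a[A]$ preserves finite joins, and $a(c)(i)=a[c^{-1}\{i\}]$.
Define
\[
s_a(x)=\bigwedge\{a[A]:A\text{ clopen},\ x\in A\}.
\]
Since $L$ is finite, this meet is attained at all sufficiently small clopen
neighbourhoods of $x$. Covering a clopen $A$ by finitely many such
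neighbourhoods inside $A$ gives $a[A]=\bigvee_{x\in A}s_a(x)$. So $s_a$
realizes $a$, and $\FML$ is compact. Every realization of $a$ lies below $s_a$.

Now let $X=2^\omega$, let $t$ be a persistent realization of $a$, and let
$z\in2^\omega$. Add an isolated point $*$, and let $f$ send $*$ to $z$ and fix
all other points. Let $b$ be the trace of the function that extends $s_a$ by
the value $s_a(z)$ at $*$. Then $f_*b=a$, and every realization of $b$ has
value $s_a(z)$ at $*$. Hence $t(z)\ge s_a(z)$. So $t=s_a$, and
Theorem~\ref{thm:second} applies.
\end{proof}

In particular, the Tarski Union Property can be omitted from the theorem
of~\cite{das}. Kurz and Venema~\cite{kurzvenema} show that compactness and
invariance do not suffice for Kripke models in their framework. The present
framework asks an extension to remain compact in arbitrarily large signatures,
and Proposition~\ref{prop:skolem} makes use of such signatures.

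\begin{cor}[Relativization can be necessary]
\label{cor:monotone}
For the functor $\mathsf M$, the logic $\FML$ is compact. It has no proper
countably compact invariant extension that relativizes, but it has a proper
compact invariant extension.
\end{cor}
\begin{proof}
A trace on $X$ amounts to a closed set $S\subseteq X$ and an upward closed
family $\mathcal N$ of clopen subsets of $S$. We use the two canonical
extensions of a monotone map; cf.~\cite{gehrke}. For $A\subseteq S$, put
$A\in\mathcal N^\sigma$ if $A$ contains a closed set all of whose clopen
supersets in $S$ belong to $\mathcal N$. Put $A\in\mathcal N^\pi$ if every open
superset of $A$ in $S$ contains a member of $\mathcal N$. Both families agree
with $\mathcal N$ on clopen sets. So $(S,\mathcal N^\sigma)$ and
$(S,\mathcal N^\pi)$ realize the trace, $\FML$ is compact, and
Theorem~\ref{thm:first} gives the second assertion.

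The operation $\sigma$ commutes with images under a continuous surjection
$f:S\to S'$. Indeed, if a closed set $H$ witnesses
$f^{-1}B\in\mathcal N^\sigma$, then $fH$ is a witness for $B$. Conversely, if
$H'$ is a witness for $B$, then $f^{-1}H'$ is one for $f^{-1}B$: by
compactness, each of its clopen supersets contains the preimage of a clopen
superset of $H'$. The operation $\pi$ is the conjugate of $\sigma$ by
$\mathcal N\mapsto\{A:S\setminus A\notin\mathcal N\}$, so it also commutes with
such images. Hence, on $2^\omega$, both realizations are persistent.

Take $S=2^\omega$, and let $\mathcal N$ consist of the clopen sets of
coin-tossing measure at least $1/2$. Let $A$ be a Bernstein set, so that every
closed subset of $A$ or of its complement is countable. Closed subsets of $A$
are null, so $A\notin\mathcal N^\sigma$. Open supersets of $A$ have measure
$1$, so $A\in\mathcal N^\pi$. The last assertion now follows from
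Theorem~\ref{thm:second}.
\end{proof}

\begin{cor}[Filter frames]
\label{cor:filters}
Over countably complete filter frames, $\FML$ is compact and has no proper
countably compact invariant extension that relativizes. Over all filter frames,
it has a proper compact invariant regular extension.
\end{cor}
\begin{proof}
The traces of $\mathsf{Fil}_\sigma$ are those of $\mathsf P$, so principal
filters realize them. Apply Proposition~\ref{prop:realization}(i) and
Theorem~\ref{thm:first}. The second assertion is part of
Proposition~\ref{prop:neighbourhood}.
\end{proof}

\begin{rem}
The functors $\mathsf P$ and $\mathsf{Fil}$ have the same finite models. Thus
maximality cannot be read off from the finite models of a semantics. Also, our
constructions use only $\wedge,\vee,0,1$ and the tests.
Theorems~\ref{thm:first} and~\ref{thm:second} therefore hold, with the same
proofs, over any nontrivial finite algebra with a bounded lattice reduct in
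which the tests are definable. These are the semi-primal algebras considered
in~\cite{kpt}.
\end{rem}

\section{Conclusion and future work}
\label{sec:conclusion}
For functors preserving finite sets and weak pullbacks, we have identified two
obstructions to a modal Lindstr\"om theorem. A failure of countable
intersections lets a countably compact logic express a form of reachability,
and this is the only obstruction for countably compact invariant extensions
that relativize. For functors preserving all intersections, and without
relativization, the only obstruction to the maximality of a compact base logic
is a trace with two persistent realizations.

Three cases are not covered. First, we have proved only countable compactness
for $\FMLU$. Proposition~\ref{prop:neighbourhood} gives fully compact regular
extensions for three particular functors, but we do not have an exact criterion
for full compactness together with relativization. Second,
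Theorem~\ref{thm:second} does not apply to functors such as
$\mathsf{Fil}_\sigma$, which preserve countable intersections but not all
intersections. Third, amalgams are used both to construct full markings and to
force persistence, so criteria for functors that do not preserve weak pullbacks
will need a different argument.

\end{document}
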